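\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs}
\def\mc{\mathcal}
\def\mb{\mathbb}
\def\ms{\mathscr}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\mm}{mm}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\renewcommand{\IEEEQED}{\IEEEQEDopen}

\begin{document}
\sloppy
\title{\LARGE \bf Robust Stabilization Using Discrete-Time Multi-HIGS: An Exact Real-Axis Criterion for Finite and Fast-Sampled Families of Linear Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask which uncertain linear plants can be stabilized by a digital controller built from hybrid integrator-gain systems (HIGS) and linear time-invariant (LTI) filters. All plants are minimal and strictly proper, and may be multivariable. For a finite family of discrete-time plants, we show that such a controller exists if and only if some LTI controller leaves no \emph{real} unstable closed-loop pole. The same test gives the best achievable decay rate. For a compact family of continuous-time plants of bounded order, the corresponding test is necessary and sufficient for stabilizing a neighborhood of the family at all sufficiently short sampling periods. Necessity holds for bimodal and trimodal HIGS. Sufficiency is proved for trimodal HIGS and rests on an approximation theorem: their cascades approximate a continuous, odd, homogeneous law with finite memory exactly when the law is linear on real exponential signals. Under fast sampling, trimodal HIGS therefore achieve any finite gain margin for a scalar plant, and any decay rate for a compact family of underdamped structures, whether or not these are negative imaginary. The results establish existence and do not bound the number of HIGS.
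\end{abstract}

\section{INTRODUCTION}

The transfer function of a linear time-invariant (LTI) controller is analytic, and this restricts what the controller can achieve. The Bode gain-phase relationship and the associated design trade-offs are the best-known restrictions \cite{middleton}. Others concern robustness. A plant with a pole and a zero in the open right half-plane has a bounded gain margin \cite{KT}. Three plants may have no common stabilizer even when one controller removes all of their real unstable poles \cite{BGMR}, and no finite rational test decides whether a common stabilizer exists \cite{BG}.

Hybrid controllers have long been proposed as a way around linear limitations \cite{clegg,beker}. The hybrid integrator-gain system (HIGS) is an integrator whose input and output are confined to a sector \cite{deenen}. Its describing function has less phase lag than a linear integrator, and examples show that a HIGS combined with linear filters can avoid overshoot that no LTI controller can avoid \cite{eijnden,dinther}. These examples leave open which limitations can be removed in general and which remain.

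For digital implementation, a bimodal discrete-time HIGS was introduced in \cite{sharif22}. A trimodal version, which has an additional zeroing mode, followed in \cite{sharif24}. Robust stability guarantees for these elements come from negative imaginary (NI) systems theory \cite{lanzon,shi25}. In particular, Shi, Dadkhah, Petersen and Moheimani \cite{source} prove that a parallel bank of suitably tuned elements of either type, called a multi-HIGS, stabilizes sampled NI plants under a DC gain condition. However, LTI controllers also stabilize that class \cite{shi24}. Moreover, the force sensor in \cite{source} is NI only up to $1004$~Hz, while its second resonance is at $1326$~Hz. It is therefore natural to ask what a multi-HIGS can guarantee without the NI property, and whether it can guarantee more than linear control.

Much is known when the form of the controller is unrestricted. Periodic controllers stabilize finite families of plants \cite{KPT}, switching controllers stabilize compact families \cite{FB}, and minimax adaptive controllers add gain bounds for finite families \cite{rantzer}. Recently, Shakouri, Heidema and van Waarde \cite{SHW} stabilized every compact set of stabilizable discrete-time systems by a discontinuous, time-invariant dynamic state feedback. These results do not transfer to the HIGS. A controller made of trimodal HIGS and LTI filters is continuous and has no clock, and we will see that it cannot stabilize every finite family.

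In this paper, we show that the limitations that survive are those visible on the real axis. For minimal, strictly proper, multivariable plants, we prove the following.
\begin{enumerate}
\item A finite family of discrete-time plants can be stabilized by a multi-HIGS interconnected with an LTI system if and only if some LTI controller leaves no real unstable pole. This holds for every prescribed decay rate (Theorem~\ref{thm:finite}). Thus the type of condition shown in \cite{BGMR} to be insufficient for linear control is exact for HIGS-based control.
\item For a compact family of continuous-time plants of bounded order, the corresponding condition is equivalent to stabilizability of a neighborhood of the family under sufficiently fast sampling (Theorem~\ref{thm:sampled}). At a fixed sampling period, the criterion can fail for trimodal controllers and infinite families (Example~\ref{ex:resonance}).
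\item Cascades of trimodal HIGS approximate a continuous, odd, homogeneous law with finite memory if and only if the law is linear on real exponential signals (Theorem~\ref{thm:approx}). For a scalar input, this is no restriction at all.
\end{enumerate}
Necessity in the first two items covers both types of HIGS. Sufficiency uses the zeroing mode, and we do not claim it for the bimodal type.

The proofs borrow several classical ideas. These are the Hahn--Banach and Stone--Weierstrass approaches to approximation \cite{cybenko,boyd}, Rice's computation of zero crossings \cite{rice}, dimension counting as in delay embedding \cite{SYC}, and self-excitation in adaptive regulation \cite{KS}. The main new step is to show that the zeroing mode can multiply one signal by a function of another, although each HIGS has only one input.

The article proceeds as follows. Section~\ref{sec:pre} defines the controllers and the plant families. Section~\ref{sec:nec} derives the necessary condition, and Section~\ref{sec:approx} proves the approximation theorem. Section~\ref{sec:stab} constructs stabilizing controllers and gives the main results. Section~\ref{sec:app} applies them to stability margins and flexible structures, and Section~\ref{sec:con} concludes.

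Notation: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\ii$ is the imaginary unit. $S$ is the delay, $(Sw)_k=w_{k-1}$. A map $f$ is \emph{homogeneous} if $f(cw)=cf(w)$ for all real $c$; in particular, it is odd. A matrix is Schur if its eigenvalues lie in the open unit disc. The poles of a state-space system are the eigenvalues of its state matrix. The convex hull is denoted by $\conv$, probability by $\mb P$, and expectation by $\mb E$.

\section{PRELIMINARIES}\label{sec:pre}

In this section, we recall the discrete-time HIGS and formulate the stabilization problem. Let $\mm(a,b)$ be the median of $0$, $a$ and $b$, also known as the minmod function. It is homogeneous and satisfies
\begin{equation}\label{eq:mm}
|\mm(a,b)-\mm(a',b')|\le\max\{|a-a'|,|b-b'|\}.
\end{equation}

A HIGS with parameters $\omega,\kappa>0$ has scalar input $e_k$, output $\widetilde y_k$ and state $\widetilde y_{k-1}$ \cite{sharif22,sharif24,source}. If the candidate value $\widetilde y_{k-1}+\omega e_k$ lies in the closed interval between $0$ and $\kappa e_k$, it becomes the output. Otherwise, the \emph{bimodal} HIGS outputs $\kappa e_k$, whereas the \emph{trimodal} HIGS outputs the nearer end of the interval. The trimodal HIGS is therefore
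\begin{equation}\label{eq:higs}
\widetilde y_k=\mm(\widetilde y_{k-1}+\omega e_k,\ \kappa e_k).
\end{equation}
A multi-HIGS is a finite parallel bank of HIGS, with stacked input $E_k$ and output $\widetilde Y_k$.

\begin{definition}[HIGS-based controller]
A HIGS-based controller with input $y_k$ and output $u_k$ consists of a multi-HIGS and an LTI system
\begin{equation}\label{eq:controller}
\begin{bmatrix}\xi_{k+1}\\E_k\\u_k\end{bmatrix}
=\begin{bmatrix}F_{11}&F_{12}&F_{13}\\F_{21}&F_{22}&F_{23}\\F_{31}&F_{32}&F_{33}\end{bmatrix}
\begin{bmatrix}\xi_k\\ \widetilde Y_k\\y_k\end{bmatrix},
\end{equation}
where $F_{22}$ is strictly lower triangular, so that there is no algebraic loop. The controller is \emph{trimodal} if all of its HIGS are trimodal.
\end{definition}

A plant $P=(A,B,C)$ is a real system
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,
\end{equation}
with $u_k\in\mb R^m$, $y_k\in\mb R^p$ and transfer matrix $G(z)$. A \emph{compact family} $\mc P$ is a finite union of compact sets of minimal triples, each set having a fixed state dimension between $1$ and $n$. We use the same term for continuous-time plants. In the next two definitions, $0<\rho\le1$.

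\begin{definition}[$\rho$-stabilization]
A controller $\rho$-stabilizes $\mc P$ if there are $c>0$ and $0<r<\rho$ such that the full closed-loop state satisfies $\|X_k\|\le cr^k\|X_0\|$ for all $P\in\mc P$, all $X_0$ and all $k\ge0$. For $\rho=1$, we say that it stabilizes $\mc P$.
\end{definition}

\begin{definition}[Real-axis condition]
The family $\mc P$ satisfies $\mathrm R(\rho)$ if there is one proper, finite-dimensional LTI controller whose closed loop with each $P\in\mc P$ has no real pole $z$ with $|z|\ge\rho$.
\end{definition}

The condition $\mathrm R(\rho)$ places no restriction on nonreal poles.

We use two standard facts about linear systems. First, for a system of order at most $n$, possibly with feedthrough,
\begin{equation}\label{eq:ab}
a(q)=\det(I-qA),\qquad b(q)=a(q)G(1/q)
\end{equation}
are polynomials of degree at most $n$. By the Cayley--Hamilton theorem, every trajectory on $k_0\le k\le k_1$ satisfies
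\begin{equation}\label{eq:CH}
a(S)y_k=b(S)u_k,\qquad k_0+n\le k\le k_1.
\end{equation}
The second fact concerns the linear quadratic regulator. Its last assertion follows from the return difference identity.

\begin{lemma}\label{lem:LQ}\cite{LR,AW}
Let $(A,B)$ be stabilizable and $(A,C)$ detectable. There is a unique feedback $u_k=Kx_k$ that minimizes $\sum_k(\|y_k\|^2+\|u_k\|^2)$ for \eqref{eq:plant} from every initial state. It depends continuously on $(A,B,C)$, and $A+BK$ is Schur. If $z\neq0$ is an eigenvalue of $A+BK$ and neither $z$ nor $1/z$ is an eigenvalue of $A$, then $\det(I+G(1/z)^\top G(z))=0$.
\end{lemma}

\section{DISCRETE-TIME HIGS AND REAL EXPONENTIAL SIGNALS}\label{sec:nec}

In this section, we first show that a HIGS of either type can act as a linear gain on a real exponential signal. We then deduce that the real-axis condition is necessary.

\subsection{Response of a single HIGS}
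Define the continuous function
\begin{equation*}
h(q)=\frac{\omega}{\max\{1-q,\ \omega/\kappa\}},\qquad q\in\mb R.
\end{equation*}

\begin{lemma}\label{lem:geo}
Let $e_k=q^{-k}e_0$ with $q\neq0$ real. Then $\widetilde y_k=h(q)e_k$ is a trajectory of both the bimodal and the trimodal HIGS.
\end{lemma}
\begin{IEEEproof}
The candidate value is $(qh(q)+\omega)e_k$. If $1-q\ge\omega/\kappa$, then $qh(q)+\omega=h(q)\in(0,\kappa]$, and the candidate is accepted. Otherwise, $h(q)=\kappa$ and $q\kappa+\omega>\kappa$, so both types output $\kappa e_k$.
\end{IEEEproof}

\subsection{A necessary condition for multi-HIGS control}

\begin{theorem}\label{thm:nec}
Consider a compact family $\mc P$ and a HIGS-based controller whose channels have arbitrary types and parameters. Suppose $\rho^{-k}X_k\to0$ for every $P\in\mc P$ and every initial state. Then $\mc P$ satisfies $\mathrm R(\rho)$.
\end{theorem}
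\begin{IEEEproof}
With $\chi_k=(x_k,\xi_k)$, equations \eqref{eq:controller} and \eqref{eq:plant} give
\begin{equation*}
\chi_{k+1}=\mathsf A\chi_k+\mathsf B\widetilde Y_k,\qquad E_k=\mathsf C\chi_k+F_{22}\widetilde Y_k,
\end{equation*}
where the matrices depend continuously on $P$. For a diagonal matrix $H$, let
\begin{equation*}
\Delta_P(q,H)=\begin{bmatrix}I-q\mathsf A&-q\mathsf B\\-H\mathsf C&I-HF_{22}\end{bmatrix}.
\end{equation*}
Let $H(q)$ have the functions $h(q)$ of the individual channels on its diagonal. We have $\det\Delta_P(0,H(0))=1$. Suppose $\Delta_P(q,H(q))$ has a nonzero null vector $(\chi,\widetilde Y)$ for some real $q$ with $0<|q|\le1/\rho$. By Lemma~\ref{lem:geo}, $q^{-k}(\chi,\widetilde Y)$ is then a closed-loop trajectory, contrary to the hypothesis. Hence $\Delta_P(q,H(q))$ is nonsingular on the compact set $\mc P\times[-1/\rho,1/\rho]$.

By the Weierstrass theorem, this remains true when $H(q)$ is replaced by a sufficiently close diagonal polynomial matrix $\widehat H(q)$. Replace the multi-HIGS by the filter $\widetilde Y=\widehat H(S)E$, realized by storing past values of $E$. The result is an LTI controller. A real closed-loop pole $z=1/q$ with $|z|\ge\rho$ would give a nonzero trajectory proportional to $q^{-k}$. Its component $(\chi_0,\widetilde Y_0)$ lies in the kernel of $\Delta_P(q,\widehat H(q))$ and so vanishes. Then $E$ and the stored values vanish too, which is a contradiction.
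\end{IEEEproof}

\section{TRIMODAL MULTI-HIGS AND APPROXIMATION}\label{sec:approx}

In this section, we determine which nonlinear laws can be built from trimodal HIGS with one fixed pair $\omega,\kappa>0$. First, we define cascades and show that they can emulate linear loops around a HIGS. Next, we use the zeroing mode of such a loop as a multiplier. Finally, we prove the approximation theorem.

\subsection{Cascades of trimodal HIGS}
Let $\beta=\kappa/(\kappa+\omega)$. Setting $e_k=v_k-\widetilde y_{k-1}/(\kappa+\omega)$ in \eqref{eq:higs} gives the block
\begin{equation}\label{eq:block}
\widetilde y_k=\mm(\omega v_k+\beta\widetilde y_{k-1},\ \kappa v_k-\beta\widetilde y_{k-1}).
\end{equation}
By \eqref{eq:mm}, the differences between two of its trajectories satisfy
\begin{equation}\label{eq:contract}
|\Delta\widetilde y_k|\le\beta|\Delta\widetilde y_{k-1}|+\max\{\omega,\kappa\}|\Delta v_k|.
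\end{equation}
A \emph{cascade} is a finite, loop-free interconnection of blocks \eqref{eq:block}, gains, sums and delays. Ordering the blocks along the signal flow puts it in the form \eqref{eq:controller}.

Fix $r\in(\beta,1]$. A \emph{past} is a sequence $w=(w_k)_{k\le0}$ in $\mb R^d$ with
\begin{equation*}
\|w\|_r=\sup_{j\ge0}r^j\|w_{-j}\|<\infty.
\end{equation*}
By \eqref{eq:contract}, a cascade $\mc N$ driven by $w$ has exactly one response in which all signals have finite norm. We write $\mc N(w)$ for its output at time $0$.

The proofs in this section use the following normalization. We absorb $\kappa$ into the input of each HIGS, so that $\kappa=1$, and we multiply every signal by $r^{-k}$. Pasts become bounded sequences, LTI operations remain LTI, and \eqref{eq:higs} becomes
\begin{equation}\label{eq:nu}
\widetilde y_k=\mm(\nu\widetilde y_{k-1}+\omega e_k,\ e_k),\qquad \nu=1/r<1+\omega.
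\end{equation}

Let $\mb B$ be the set of pasts with $\|w_k\|\le1$ for all $k$. It is compact and metrizable in the product topology. A bounded function $f\colon\mb B\to\mb R$ defines a signal by $f_{-j}(w)=f(S^jw)$. We apply a causal time-invariant operator to $f$ by applying it to this signal and reading the output at time $0$.

Let $\ms N$ be the linear space of functions on $\mb B$ given by cascades with scalar output. They are continuous by \eqref{eq:contract}. Let $\ms B$ be the set of bounded Borel functions that lie in the $L^1(\mu)$ closure of $\ms N$ for \emph{every} finite positive Borel measure $\mu$ on $\mb B$.

\begin{lemma}\label{lem:closure}
The set $\ms B$ is a linear space whose members vanish at $0$. It is closed under $S$, under uniformly bounded pointwise limits of sequences, and under expectations of uniformly bounded, jointly measurable random families. Every continuous member of $\ms B$ is a uniform limit of members of $\ms N$.
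\end{lemma}
\begin{IEEEproof}
Linearity is clear, and the point mass at $0$ shows that $f(0)=0$. For the delay, use the image of $\mu$ under $S$. For limits, use dominated convergence.

If $g\in L^\infty(\mu)$ annihilates $\ms N$, then it annihilates every member of a random family in $\ms B$. By Fubini's theorem it annihilates the expectation, which therefore lies in $\ms B$ by the Hahn--Banach theorem.

Finally, a signed measure $\mu$ that annihilates $\ms N$ annihilates its closure in $L^1(|\mu|)$, and hence $\ms B$. The last assertion follows from the Hahn--Banach and Riesz theorems.
\end{IEEEproof}

\subsection{Linear loops around a single HIGS}
Put $e_k=v_k-M\widetilde y_k-L\widetilde y_{k-1}$ in \eqref{eq:nu}, where $M\ge0$. The resulting equation says that the median of three strictly increasing affine functions of $\widetilde y_k$ is zero. Its unique solution is the median of their zeros:
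\begin{equation}\label{eq:loop}
\widetilde y_k=\mm\Bigl(\frac{(\nu-\omega L)\widetilde y_{k-1}+\omega v_k}{1+\omega M},\ \frac{v_k-L\widetilde y_{k-1}}{1+M}\Bigr).
\end{equation}
Let $\Pi$ be the convex set of pairs $(M,L)$ with $M\ge0$ and
\begin{equation*}
\theta:=\max\Bigl\{\frac{|\nu-\omega L|}{1+\omega M},\ \frac{|L|}{1+M}\Bigr\}<1.
\end{equation*}
For such a pair and a bounded input $v$, equation \eqref{eq:loop} has a unique bounded solution $\widetilde y=\mc T_{M,L}v$, and
\begin{equation}\label{eq:fading}
|\Delta\widetilde y_k|\le\max\{\omega,1\}\sum_{j\ge0}\theta^j|\Delta v_{k-j}|.
\end{equation}
The set $\Pi$ contains $(0,\nu/(1+\omega))$, which gives the normalized block \eqref{eq:block}. It also contains $(M,0)$ for all $M\ge1$. The latter loops are algebraic, but cascades can emulate them.

\begin{lemma}\label{lem:loop}
If $(M,L)\in\Pi$ and $f\in\ms B$, then $\mc T_{M,L}f\in\ms B$.
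\end{lemma}
\begin{IEEEproof}
For $(M,L)=(0,\nu/(1+\omega))$, the operator maps $\ms N$ into itself. By \eqref{eq:fading}, it is Lipschitz from the norm of $L^1(\sum_j\theta^j\mu_j)$ to that of $L^1(\mu)$, where $\mu_j$ is the image of $\mu$ under $S^j$. It therefore preserves $\ms B$.

Join this pair to any other pair in $\Pi$ by a segment. On the segment, \eqref{eq:fading} gives a common Lipschitz constant $c$ in the supremum norm. Suppose that $\mc T_{M,L}$ preserves $\ms B$, and take $(M',L')$ on the segment with $c(|M'-M|+|L'-L|)<1$. Then
\begin{equation*}
g\mapsto\mc T_{M,L}\bigl(f-(M'-M)g-(L'-L)Sg\bigr)
\end{equation*}
is a contraction of $\ms B$, which is complete in the supremum norm. Its fixed point solves the loop equation for $(M',L')$, so it is $\mc T_{M',L'}f$. Finitely many such steps cover the segment.
\end{IEEEproof}

\subsection{The zeroing mode as a multiplier}
Let $\ell$ be a linear function of finitely many entries of a past. Define
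\begin{align*}
|w|_\ell^2&=\ell(w)^2+\sum_{j\ge0}4^{-j}\|w_{-j}\|^2,\\
\varphi_\ell(w)&=\min_{q\in\mb R}\frac{|Sw-qw|_\ell}{|w|_\ell},\qquad\varphi_\ell(0)=0.
\end{align*}
There is a constant $c_\ell$ with $|Sw|_\ell\le c_\ell|w|_\ell$. Thus $0\le\varphi_\ell\le c_\ell$, and $\varphi_\ell$ is continuous on $\mb B\setminus\{0\}$. It vanishes exactly on the \emph{geometric} pasts, namely those with $w_{-j}=q^jw_0$ for some $q\in[-1,1]$.

\begin{lemma}\label{lem:mult}
If $f\in\ms B$, then $\varphi_\ell f\in\ms B$.
\end{lemma}
\begin{IEEEproof}
We add a small multiple of $f$ to a random linear function of the past and pass the sum through a high-gain loop. The loop transmits the addition almost unchanged, except at the rare times at which it is in the zeroing mode.

\medskip\noindent\textbf{Step 1 (a gate):}
For large $M$, let $\mc W=(1+M)\mc T_{M,0}$. By \eqref{eq:loop}, $\widehat v=\mc Wv$ satisfies
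\begin{equation}\label{eq:W}
\widehat v_k=\mm\bigl(\gamma(v_k+\epsilon\widehat v_{k-1}),\ v_k\bigr),
\end{equation}
where
\begin{equation*}
\epsilon=\frac{\nu}{\omega(1+M)},\qquad\gamma=\frac{\omega(1+M)}{1+\omega M}=1+O(\epsilon).
\end{equation*}
Below, $c$ denotes constants that are independent of $\epsilon$, $v$ and $w$. We have
\begin{equation}\label{eq:near}
|\widehat v_k|\le|v_k|,\qquad|\widehat v_k-v_k|\le c\epsilon(|v_k|+|v_{k-1}|).
\end{equation}
For $v,f\in\ms B$, define
\begin{equation*}
f'=\lim_{t\downarrow0}\frac{\mc W(v+tf)-\mc Wv}{t},\qquad\mc G_vf=f-f'.
\end{equation*}
For small $\epsilon$, the quotients are bounded by $2\sup|f|$. To see that the limit exists, start the perturbed recursion at time $-j$ from the unperturbed state. This changes the quotient by at most $2(\gamma\epsilon)^j\sup|f|$, uniformly in $t$, and makes the output piecewise affine in $t$. Letting $j\to\infty$ proves existence. By Lemmas~\ref{lem:closure} and~\ref{lem:loop}, $\mc G_vf\in\ms B$. Also, $\sup|\mc G_vf|\le3\sup|f|$, and \eqref{eq:mm} gives $|f'_k|\le c(|f_k|+\epsilon\sup|f|)$.

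Let $s=v_0(v_0+\epsilon\widehat v_{-1})$. If $s<0$, the two arguments in \eqref{eq:W} have opposite signs at time $0$, so $f'_0=0$. If $s>0$, they have the same sign, so $f'_0$ equals $f_0$ or $\gamma(f_0+\epsilon f'_{-1})$. Therefore,
\begin{align}
\mc G_vf&=f&&\text{if }s<0,\label{eq:open}\\
|\mc G_vf|&\le c\epsilon(|f_0|+|f_{-1}|+\epsilon\sup|f|)&&\text{if }s>0.\label{eq:shut}
\end{align}

\medskip\noindent\textbf{Step 2 (probability of the zeroing mode):}
Take
\begin{equation*}
v(w)=g\,\ell(w)+\sum_{j\ge0}2^{-j}g_j^\top w_{-j},
\end{equation*}
where $g\in\mb R$ and $g_j\in\mb R^d$ are independent standard Gaussian variables. Almost surely the series converges uniformly on $\mb B$, and so $v\in\ms B$.

Fix $w\neq0$. Then $v_0$ has standard deviation $|w|_\ell$. Write $v_k=\alpha_kv_0+v_k^\perp$, where the sequence $v^\perp$ is independent of $v_0$. Here $|\alpha_{-1}|\le c_\ell$, and $v_{-1}^\perp$ has standard deviation $\varphi_\ell(w)|w|_\ell$. Substituting $v_0=\epsilon\tau$ gives
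\begin{equation*}
\frac{\mb P(s\le0)}{\epsilon}=\mb E\int_{\tau(\tau+\widehat v_{-1})\le0}\frac{e^{-\epsilon^2\tau^2/(2|w|_\ell^2)}}{\sqrt{2\pi}\,|w|_\ell}\,d\tau,
\end{equation*}
and the same formula holds with strict inequalities.

On the domain of integration, \eqref{eq:near} gives $|\tau|\le c_\ell\epsilon|\tau|+|v_{-1}^\perp|$. Hence $|\tau|\le2|v_{-1}^\perp|$ once $c_\ell\epsilon\le1/2$. It follows that $\mb P(s\le0)\le c\epsilon$. For fixed $\tau$ and $v^\perp$, \eqref{eq:near} also gives $\widehat v_{-1}\to v_{-1}^\perp$ as $\epsilon\to0$. By dominated convergence,
\begin{equation}\label{eq:rice}
\begin{split}
\lim_{\epsilon\to0}\frac{\mb P(s<0)}{\epsilon}&=\lim_{\epsilon\to0}\frac{\mb P(s\le0)}{\epsilon}\\
&=\frac{\mb E|v_{-1}^\perp|}{\sqrt{2\pi}\,|w|_\ell}=\frac{\varphi_\ell(w)}{\pi}.
\end{split}
\end{equation}

\medskip\noindent\textbf{Step 3 (two gates in series):}
By \eqref{eq:shut} and $\mb P(s\le0)\le c\epsilon$, we have $\mb E|\mc G_vf|\le c\epsilon\sup|f|$ at every $w\ne0$. This also holds at $w=0$, where $\mc G_vf$ vanishes. In particular, it holds at both $w$ and $Sw$.

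Now apply \eqref{eq:shut} with $\mc G_vf$ in place of $f$. It shows that the event $s>0$ contributes $O(\epsilon^2)$ to $\mb E\,\mc G_v\mc G_vf$, uniformly in $w$. On the event $s<0$, we have $\mc G_v\mc G_vf=f$ by \eqref{eq:open}. On the event $s=0$, which has probability $o(\epsilon)$ by \eqref{eq:rice}, we have $|\mc G_v\mc G_vf|\le9\sup|f|$. Thus the functions $\pi\epsilon^{-1}\mb E\,\mc G_v\mc G_vf$ are uniformly bounded and converge pointwise to $\varphi_\ell f$. Lemma~\ref{lem:closure} completes the proof.
\end{IEEEproof}

\subsection{Approximation of homogeneous laws}
We state the result in the original variables.

\begin{theorem}\label{thm:approx}
Let $\omega,\kappa>0$ and $\kappa/(\kappa+\omega)<r\le1$. Consider a continuous homogeneous map $\Phi\colon(\mb R^d)^{N+1}\to\mb R^m$. The following statements are equivalent.
\begin{enumerate}
\item For every $\eta>0$, there is a cascade $\mc N$ such that, for every past $w$,
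\begin{equation}\label{eq:approx}
\|\mc N(w)-\Phi(w_0,\dots,w_{-N})\|\le\eta\|w\|_r.
\end{equation}
\item For every real $q$ with $|q|\le1/r$, the map $w_0\mapsto\Phi(w_0,qw_0,\dots,q^Nw_0)$ is linear.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We may take $m=1$. After normalization, and by homogeneity, statement 1) says that $\Phi$ is in the uniform closure of $\ms N$. Statement 2) says that $\Phi$ is linear on the geometric pasts of each ratio $q\in[-1,1]$.

Each block is homogeneous and time-invariant. It therefore multiplies all scalar geometric pasts of ratio $q$ by the same number. Hence every cascade is linear on the geometric pasts of ratio $q$, and so is every limit of cascades. This proves that 1) implies 2). We prove the converse in two cases.

\medskip\noindent\textbf{Case 1 ($\Phi$ vanishes on geometric pasts):}
Let $\ms A$ be the set of bounded Borel functions $g$ with $g\ms B\subseteq\ms B$. It is an algebra that contains the constants and is closed under uniformly bounded pointwise limits. By the Weierstrass theorem, it is also closed under composition with continuous real functions. By Lemma~\ref{lem:mult}, it contains every $\varphi_\ell$.

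Suppose that $w$ is not geometric and that $w'\notin\mb Rw$. Choose $\ell$ with $\ell(w)=0\neq\ell(w')$. Then $\varphi_{t\ell}(w)\ge\varphi_0(w)>0$ for all $t$. On the other hand, the choice $q=\ell(Sw')/\ell(w')$ shows that $\varphi_{t\ell}(w')\to0$ as $t\to\infty$. Thus the functions $\varphi_\ell$ separate any two nonzero pasts unless these are proportional or both geometric.

Let $\ell_i$ be the finitely many scalar coordinates on which $\Phi$ depends. For $\delta>0$, put
\begin{equation*}
g_i(w)=\frac{\Phi(w)\ell_i(w)}{\sum_j\ell_j(w)^2+\delta|w|_0^2},\qquad g_i(0)=0.
\end{equation*}
On $\mb B\setminus\{0\}$, this function is bounded and continuous. It takes equal values at proportional pasts and vanishes at geometric ones. By the Stone--Weierstrass theorem, it is a uniform limit of polynomials in the $\varphi_\ell$ on each compact set $\{w\in\mb B:|w|_0\ge1/j\}$.

Saturating these polynomials at $\pm\sup|g_i|$ gives a uniformly bounded sequence in $\ms A$ that converges to $g_i$ at every $w\neq0$. Since $\ell_i\in\ms B$ and $\ell_i(0)=0$, we obtain $g_i\ell_i\in\ms B$. As $\delta\to0$, the sum $\sum_ig_i\ell_i$ converges boundedly and pointwise to $\Phi$. Hence $\Phi\in\ms B$, and Lemma~\ref{lem:closure} gives 1).

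\medskip\noindent\textbf{Case 2 (general $\Phi$):}
On geometric pasts, $\Phi(w)=\psi(q)^\top w_0$ with $\psi$ continuous on $[-1,1]$. A polynomial approximation of $\psi$ gives a linear function $\ell\in\ms N$ with finite memory and $|\Phi-\ell|\le\eta\|w_0\|$ on these pasts. The function
\begin{equation*}
\sgn(\Phi-\ell)\max\{|\Phi-\ell|-\eta\|w_0\|,\ 0\}
\end{equation*}
is covered by Case 1 and is within $\eta$ of $\Phi-\ell$ on $\mb B$. Since $\eta$ is arbitrary, 1) follows.
\end{IEEEproof}

\begin{remark}
For $d=1$, statement 2) follows from homogeneity. For $r<1$ and zero initial conditions, \eqref{eq:approx} bounds the induced $\ell_s$ gain of the error by $\eta/(1-r)$ for all $1\le s\le\infty$. Hence cascades approximate every continuous homogeneous single-input law with finite memory in all of these gains at once.
\end{remark}

\section{ROBUST STABILIZATION USING TRIMODAL MULTI-HIGS}\label{sec:stab}

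In this section, we prove sufficiency. First, we construct a continuous homogeneous law with finite memory that removes oscillatory instability and vanishes on real exponential signals. The law uses the oscillation itself to generate a probing signal, identifies the plant, and then slowly turns on a stabilizing gain. Next, we realize this law by a cascade. Finally, we derive the necessary and sufficient conditions.

Define
\begin{equation}\label{eq:J}
\begin{split}
d_0&=(n+1)(m+p),\\
J&=d_0^2+d_0+(m+1)(3n+1),
\end{split}
\end{equation}
and the union of rays
\begin{equation*}
\mc R_J=\{z\in\mb C:|z|\ge1,\ z^j\in\mb R\text{ for some }1\le j\le J\}.
\end{equation*}

\begin{assumption}\label{as:rays}
$\mc P$ is a compact family, and no $P\in\mc P$ has a pole in $\mc R_J$.
\end{assumption}

\subsection{Feedback gains and probing signal}
The first lemma shows that a stabilizing gain can be turned on without creating poles in $\mc R_J$.

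\begin{lemma}\label{lem:gain}
Under Assumption~\ref{as:rays}, there are gains $K_{P,\lambda}$, continuous on $\mc P\times[0,1]$, such that $K_{P,0}=0$, $A+BK_{P,1}$ is Schur, and no $A+BK_{P,\lambda}$ has an eigenvalue in $\mc R_J$. The value $K_{P,\lambda}x$ does not depend on the choice of state coordinates.
\end{lemma}
\begin{IEEEproof}
Choose $R_0>1$ larger than all spectral radii in $\mc P$, and let $R=R_0^{1-\lambda}$. By compactness and strict properness, there is $\eta>0$ such that $\eta\|G(z)\|^2\le1/2$ for all $P\in\mc P$ and $z\in\mc R_J$. Let $K_{P,\lambda}$ be the gain of Lemma~\ref{lem:LQ} for $(A/R,B/R,\sqrt{\eta\lambda}\,C)$. This triple is minimal for $\lambda>0$. For $\lambda=0$, its state matrix is Schur and the optimal gain is zero. Thus Lemma~\ref{lem:LQ} gives continuity, and uniqueness gives coordinate invariance.

Every eigenvalue $z$ of $A+BK_{P,\lambda}$ satisfies $|z|<R$, which proves the claim for $\lambda=1$. If $z\in\mc R_J$, then also $R^2/z\in\mc R_J$, so neither is an eigenvalue of $A$. Lemma~\ref{lem:LQ} then gives
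\begin{equation*}
\det\bigl(I+\eta\lambda G(R^2/z)^\top G(z)\bigr)=0,
\end{equation*}
contrary to the choice of $\eta$.
\end{IEEEproof}

The controller will use the data $w_k=(y_k,u_{k-1})$. A \emph{window} is a tuple $(w_k,\dots,w_{k-j})$ with $j\ge n$. We call it \emph{geometric} if $\alpha w_i+\alpha'w_{i-1}=0$ throughout the window for some real pair $(\alpha,\alpha')\neq0$. The geometric windows of a given length form a closed cone, which contains every window $(w_k,qw_k,\dots,q^jw_k)$.

A window is \emph{produced by} $P$ if there are states $x_{k-j},\dots,x_k$ for which it satisfies \eqref{eq:plant}. By observability, these states are unique, linear in the window and continuous in the pair consisting of $P$ and the window. The set of such pairs is therefore closed.

We write
\begin{equation*}
\zeta_k=(w_k,\dots,w_{k-n})\in\mb R^{d_0}.
\end{equation*}
Let $\zeta^+$ and $\zeta^-$ consist of the first $n$ and the last $n$ blocks of $\zeta$, and let
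\begin{equation*}
\Gamma(\zeta)=\|\zeta^+\|^2\|\zeta^-\|^2-\bigl((\zeta^+)^\top\zeta^-\bigr)^2.
\end{equation*}
Then $\Gamma$ vanishes exactly on geometric windows. Along a trajectory of $P$, one linear map sends $\zeta_k^+$ to $x_k$ and $\zeta_k^-$ to $x_{k-1}$. Hence $\Gamma(\zeta_k)\ne0$ if $x_k$ and $x_{k-1}$ are linearly independent.

A sequence $u_1,\dots,u_J$ in $\mb R^m$ is \emph{exciting of degree $j$} if no nonzero polynomial row vector $\psi$ of degree at most $j$ satisfies $\psi(S)u_k=0$ for all $j<k\le J$. Equivalently, its Hankel matrix with $j+1$ block rows has full row rank.

\begin{lemma}\label{lem:probe}
There is a continuous homogeneous map $D\colon\mb R^{d_0}\to\mb R^m$ that vanishes on geometric windows and has the following property. Suppose that $\zeta_k=\mathsf F^{k-1}\zeta_1$, $1\le k\le J$, for some real matrix $\mathsf F$. Suppose also that these vectors are pairwise linearly independent and satisfy $\Gamma(\zeta_k)\ne0$. Then $D(\zeta_1),\dots,D(\zeta_J)$ is exciting of degree $3n$.
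\end{lemma}
\begin{IEEEproof}
Let $\mc Q$ be the space of maps $\mb R^{d_0}\to\mb R^m$ whose entries are forms of degree $2J-1$. For $Q\in\mc Q$, set
\begin{equation*}
D(\zeta)=\Gamma(\zeta)Q(\zeta)/\|\zeta\|^{2J+2},\qquad D(0)=0.
\end{equation*}
This map is continuous and homogeneous, and it vanishes on geometric windows. Given $J$ pairwise independent vectors, a product of $2J-1$ linear forms can be chosen to vanish at all but any prescribed one of them. Under the hypotheses, the linear map $Q\mapsto(D(\zeta_1),\dots,D(\zeta_J))$ is therefore onto.

The triples $(\mathsf F,\zeta_1,\psi)$ for which the hypotheses hold, $\psi\ne0$ and $\deg\psi\le3n$ form an open subset $U$ of a space of dimension
\begin{equation*}
d_0^2+d_0+m(3n+1)=J-3n-1.
\end{equation*}
On $\mc Q\times U$, consider the $J-3n$ smooth equations
\begin{equation*}
\psi(S)D(\zeta_k)=0,\qquad 3n<k\le J.
\end{equation*}
As linear equations in the values $D(\zeta_k)$, they are in echelon form and hence independent. Their derivative with respect to $Q$ is thus onto. The solution set is empty or a manifold of dimension $\dim\mc Q-1$, so its projection to $\mc Q$ has measure zero. Any $Q$ outside this projection has the required property.
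\end{IEEEproof}

\subsection{A stabilizing law with finite memory}

\begin{lemma}\label{lem:law}
Under Assumption~\ref{as:rays}, there are $N\ge n$ and a continuous homogeneous map $\Phi$, vanishing on geometric windows, such that
\begin{equation}\label{eq:law}
u_k=\Phi(w_k,\dots,w_{k-N})
\end{equation}
stabilizes $\mc P$. Here the closed-loop state is $X_k=(x_k,u_{k-1},w_{k-1},\dots,w_{k-N})$.
\end{lemma}
\begin{IEEEproof}
We first study the auxiliary feedback
\begin{equation}\label{eq:aux}
u_k=K_{P,\lambda_k}x_k+\varepsilon D(\zeta_k),\qquad\lambda_k\in[0,1].
\end{equation}
We then choose $\lambda_k$ so that \eqref{eq:aux} can be computed from the data without knowing $P$.

\medskip\noindent\textbf{Step 1 (constant $\lambda$):}
Let $\lambda_k=\lambda$, and start from a unit vector $\zeta_0$ produced by $P$. The triples $(P,\lambda,\zeta_0)$ form a compact set. For $\varepsilon=0$, the vector $\zeta_k$ evolves linearly, and $x_k=\bar A^kx_0$ with $\bar A=A+BK_{P,\lambda}$.

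If $x_0$ is in the stable subspace of $\bar A$, then $\zeta_k\to0$. Otherwise, every $x_k$ has a nonzero component in the spectral subspace for $|z|\ge1$. A relation $x_{i+j}=cx_i$ with $c$ real and $1\le j\le J$ would then give $z^j=c$ for an eigenvalue with $|z|\ge1$. Lemma~\ref{lem:gain} excludes this. So $x_0,\dots,x_J$ are pairwise independent, and Lemma~\ref{lem:probe} applies to $\zeta_1,\dots,\zeta_J$.

Both the inequality $\|\zeta_j\|<1/2$ and the excitation property persist under small changes of $(P,\lambda,\zeta_0,\varepsilon)$. By compactness, there is $J_1$ such that, for all small $\varepsilon$, each of these trajectories satisfies one of the following:
\begin{enumerate}
\item[(a)] $\|\zeta_j\|<1/2$ for some $1\le j\le J_1$;
\item[(b)] $D(\zeta_1),\dots,D(\zeta_J)$ is exciting of degree $3n$.
\end{enumerate}
The matrices $A+BK_{P,1}$ form a compact set of Schur matrices. Hence there is also $J_2$ such that $\|\zeta_{J_2}\|\le1/2$ for $\lambda=1$ and all small $\varepsilon$. Fix $\varepsilon>0$ with both properties.

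In case (b), the sequence $u_1,\dots,u_J$ is exciting of degree $2n$. Indeed, $u$ is the output of a linear system of order at most $n$ with input $D(\zeta_k)$ and feedthrough $\varepsilon I$. By \eqref{eq:CH}, $a(S)u_k=b(S)D(\zeta_k)$ for $n<k\le J$, where $b(0)=\varepsilon I$. If a nonzero $\psi$ of degree at most $2n$ annihilated $u$, then $\psi b\neq0$ would annihilate $D(\zeta_k)$ for $3n<k\le J$.

\medskip\noindent\textbf{Step 2 (slowly varying $\lambda$):}
Let $\mathsf H_k$ be the Hankel matrix of $u_{k+1},\dots,u_{k+J}$ with $2n+1$ block rows. For $\zeta_k\ne0$, define the excitation level
\begin{equation*}
\pi_k=\min_{\|\psi\|=1}\|\psi^\top\mathsf H_k\|\big/\|\zeta_k\|.
\end{equation*}
For $\|\zeta_0\|=1$, the number $\max\{\pi_0,\ \frac12-\min_{1\le j\le J_1}\|\zeta_j\|\}$ depends continuously on $(P,\zeta_0,\lambda_0,\dots,\lambda_{J+J_1})$. By Step 1, it is positive when the $\lambda_i$ are equal.

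By compactness and homogeneity, there are $\delta>0$ and an integer $N_1\ge1$ with the following property. Along any trajectory of \eqref{eq:aux} with $|\lambda_{i+1}-\lambda_i|\le1/N_1$, and at any $k$ with $\zeta_k\ne0$,
\begin{equation}\label{eq:alt}
\min_{1\le j\le J_1}\|\zeta_{k+j}\|\le\tfrac12\|\zeta_k\|\quad\text{or}\quad\pi_k\ge\delta.
\end{equation}

\medskip\noindent\textbf{Step 3 (choice of $\lambda_k$):}
Choose $c_0$ such that the right-hand side of \eqref{eq:aux} always has norm at most $c_0\|\zeta_k\|$. There is $\Lambda\ge1$ such that, along trajectories of plants in $\mc P$,
\begin{equation}\label{eq:growth}
\|u_k\|\le c_0\|\zeta_k\|\ \Longrightarrow\ \|\zeta_{k+1}\|\le\Lambda\|\zeta_k\|.
\end{equation}
Put $J_3=J+1+N_1$. Choose a multiple $N_2$ of $J_2$ with $\Lambda^{J_3}2^{-N_2/J_2}\le1/2$. Let $\tau$ be the trapezoidal function that equals $1$ on $[J_3,J_3+N_2]$ and falls to $0$ at rate $1/N_1$ on either side. Set
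\begin{equation}\label{eq:lambda}
\lambda_k=\max_{j:\,\tau(j)>0}\ \tau(j)\min\{1,\pi_{k-j}/\delta\}.
\end{equation}
Since $\tau(j)=0$ for $j\le J+1$, this is a function of the window $Z_k=(w_k,\dots,w_{k-N})$, where $N=n+J_3+N_2+N_1$. Moreover, $|\lambda_{k+1}-\lambda_k|\le1/N_1$. If $\pi_k\ge\delta$, then $\lambda_{k+j}=1$ for $J_3\le j\le J_3+N_2$.

\medskip\noindent\textbf{Step 4 (definition of $\Phi$):}
Call $Z_k$ \emph{admissible} if it is produced by some $P\in\mc P$ and $\|u_i\|\le c_0\|\zeta_i\|$ for $k-N+n\le i<k$. The admissible windows form a closed symmetric cone. On this cone, set $\Phi=0$ if $\zeta_k=0$. If $\zeta_k\neq0$, then all earlier $\zeta_i$ in the window are nonzero by \eqref{eq:growth}. Thus \eqref{eq:lambda} is well defined and continuous there, and we let $\Phi$ be the right-hand side of \eqref{eq:aux}.

This value does not depend on which plant produces the window. That is clear if $\lambda_k=0$. If $\lambda_k>0$, the window contains an input sequence that is exciting of degree $2n$. The difference of two plants that produce the window has order at most $2n$ and zero output. By \eqref{eq:CH}, its numerator annihilates this input and so is zero. The two minimal realizations are therefore similar, and their states correspond by observability. By Lemma~\ref{lem:gain}, they give the same value.

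On the admissible cone, $\Phi$ is homogeneous and satisfies
\begin{equation}\label{eq:bound}
\|\Phi(Z_k)\|\le c_0\|\zeta_k\|.
\end{equation}
This bound gives continuity where $\zeta_k=0$. Elsewhere, take a convergent sequence of admissible windows. Every subsequence has a further subsequence along which the producing plants converge to a plant that produces the limit. Since the value is independent of the plant, $\Phi$ is continuous.

If an admissible window with $\zeta_k\ne0$ is geometric, then $D(\zeta_k)=0$. Its inputs satisfy a first-order recursion, so $\lambda_k=0$ as well, and $\Phi=0$. We may thus extend $\Phi$ continuously by zero to all geometric windows. Next, we extend it to the unit sphere by the Tietze theorem, take the odd part, and extend by homogeneity. Finally, we project its value onto the ball of radius $c_0\|\zeta_k\|$. These operations leave the values already assigned unchanged. The resulting map is continuous and homogeneous and satisfies \eqref{eq:bound} everywhere.

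\medskip\noindent\textbf{Step 5 (stability):}
Apply \eqref{eq:law} from an arbitrary initial state. By \eqref{eq:bound}, the state grows by at most a fixed factor per step, and $Z_k$ is admissible for all $k\ge N+1$. If some such $\zeta_k$ vanishes, then all later ones vanish, and we continue $\lambda_k$ as a constant. In every case the trajectory obeys \eqref{eq:aux} with slowly varying $\lambda_k$, so \eqref{eq:alt} holds. In its second alternative,
\begin{equation*}
\|\zeta_{k+J_3+N_2}\|\le2^{-N_2/J_2}\Lambda^{J_3}\|\zeta_k\|\le\tfrac12\|\zeta_k\|.
\end{equation*}
Hence, from every $k\ge N+1$, the norm $\|\zeta_k\|$ is at least halved within $\max\{J_1,J_3+N_2\}$ steps. Together with \eqref{eq:growth}, this gives exponential decay of $\zeta_k$, and therefore of $X_k$, uniformly over $\mc P$.
\end{IEEEproof}

\subsection{Realization using trimodal multi-HIGS}

\begin{theorem}\label{thm:suff}
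Consider a compact family $\mc P$, a number $\rho\in(0,1]$ and an LTI controller of order $n_c$. Let $J$ be given by \eqref{eq:J} with $n$, $m$ and $p$ each increased by $n_c$. Suppose that, for every $P\in\mc P$, no closed-loop pole lies in $\rho\mc R_J$. Then, for any $\omega,\kappa>0$ with $\kappa/(\kappa+\omega)<\rho$, there is a trimodal controller that $\rho$-stabilizes $\mc P$ and whose HIGS all have these parameters.
\end{theorem}
\begin{IEEEproof}
Add new inputs to the output equation and the state equation of the LTI controller, and regard its state as an additional measurement. The resulting loop is obtained by static output feedback from the direct sum of $P$ and $(0,I,I)$, so it is minimal. Taking these loops as the plants, we may assume that the plants themselves have no poles in $\rho\mc R_J$.

Apply Lemma~\ref{lem:law} to the triples $(A/\rho,B/\rho,C)$, and multiply all signals by $\rho^k$. By homogeneity, this gives a time-invariant law \eqref{eq:law} for the original plants. It still vanishes on geometric windows, and $\|X_k\|\le cr_0^k\|X_0\|$ for some $r_0<\rho$. Fix $r$ with $\max\{r_0,\beta\}<r<\rho$, and choose $k_1\ge1$ with $cr_0^{k_1}\le r^{k_1}/4$.

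Now add an error $\delta_k$ to the right-hand side of \eqref{eq:law}. By uniform continuity on compact sets and homogeneity, $\|X_{k+k_1}\|\le\frac12r^{k_1}\|X_k\|$ whenever the intervening errors are at most a small fixed multiple of $\|X_k\|$. Otherwise, $\|X_{k+k_1}\|$ is at most a fixed multiple of the largest of these errors. Thus
\begin{equation}\label{eq:iss}
\|X_{k+k_1}\|\le\tfrac12r^{k_1}\|X_k\|+c'\max_{k\le j<k+k_1}\|\delta_j\|.
\end{equation}
Iterating gives a constant $c_1$, independent of $P$, such that
\begin{equation}\label{eq:gain1}
r^{-k}(\|X_k\|+\|w_k\|)\le c_1\Bigl(\|X_0\|+\max_{0\le j<k}r^{-j}\|\delta_j\|\Bigr).
\end{equation}

By Theorem~\ref{thm:approx}, there is a cascade satisfying \eqref{eq:approx} with $\eta=1/(2c_1)$. Use it in place of $\Phi$. Its input $w_k$ contains only the delayed control, so the complete controller has the form \eqref{eq:controller}.

Let $V$ be the norm of the initial state of the actual closed loop, and put $w_k=0$ for $k<0$. By \eqref{eq:contract} and $r>\beta$, the initial state of the cascade changes its output by at most $c_2r^kV$. Hence
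\begin{equation}\label{eq:gain2}
r^{-k}\|\delta_k\|\le\eta\max_{0\le j\le k}r^{-j}\|w_j\|+c_2V.
\end{equation}
Since $c_1\eta=1/2$, inequalities \eqref{eq:gain1} and \eqref{eq:gain2} give $\|X_k\|+\|w_k\|\le c_3r^kV$. Applying \eqref{eq:contract} block by block gives a bound of the same form for the state of the cascade.
\end{IEEEproof}

\begin{remark}
The closed loop with a trimodal controller is globally Lipschitz. It therefore satisfies an inequality of the form \eqref{eq:iss} for additive process and sensor noise, and has finite $\ell_s$ gains for $1\le s\le\infty$. We do not estimate these gains, which may be large.
\end{remark}

\subsection{Necessary and sufficient conditions}
We now remove the integer $J$ from the hypothesis in two situations.

\begin{theorem}\label{thm:finite}
Consider a finite family $\mc P$ of minimal plants \eqref{eq:plant} and a number $\rho\in(0,1]$. The following statements are equivalent.
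\begin{enumerate}
\item Some HIGS-based controller $\rho$-stabilizes $\mc P$.
\item $\mc P$ satisfies the real-axis condition $\mathrm R(\rho)$.
\item For any $\omega,\kappa>0$ with $\kappa/(\kappa+\omega)<\rho$, some trimodal controller whose HIGS all have these parameters $\rho$-stabilizes $\mc P$.
\end{enumerate}
For $\rho=1$, statement 3) covers all $\omega,\kappa>0$.
\end{theorem}
\begin{IEEEproof}
Clearly 3) implies 1), and 1) implies 2) by Theorem~\ref{thm:nec}. Assume 2). By adding decoupled states with poles at zero, we may take the LTI controller to have order $n_c\ge n$. The controllers of this order that verify $\mathrm R(\rho)$ form a nonempty open set. Let $J$ be as in Theorem~\ref{thm:suff}.

For $P\in\mc P$ and $1\le j\le J$, consider the discriminant of the characteristic polynomial of $A_{\rm cl}^j$, where $A_{\rm cl}$ is the closed-loop state matrix. It is a polynomial in the entries of the controller. It is not identically zero, since an observer-based controller with decoupled extra states can assign distinct positive poles.

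We can therefore choose a controller in the open set for which none of these finitely many discriminants vanishes. A nonreal pole $z$ with $z^j\in\mb R$ would make $z^j=\bar z^j$ a repeated eigenvalue of $A_{\rm cl}^j$. Hence no pole lies in $\rho\mc R_J$, and Theorem~\ref{thm:suff} gives 3).
\end{IEEEproof}

Now let $\mc P$ be a compact family of continuous-time plants $\dot x=Ax+Bu$, $y=Cx$. Let $\mc P^\epsilon$ consist of the triples at distance at most $\epsilon$ from a member of $\mc P$ of the same order. For small $\epsilon$, this is again a compact family. Let $\mc P_T^\epsilon$ consist of the zero-order hold models $(e^{AT},\int_0^Te^{At}B\,dt,C)$ of its members.

\begin{theorem}\label{thm:sampled}
Consider a compact family $\mc P$ of continuous-time plants and a number $\sigma\ge0$. The following statements are equivalent.
\begin{enumerate}
\item There is $\epsilon>0$ such that, for arbitrarily small $T>0$, some HIGS-based controller $e^{-\sigma T}$-stabilizes $\mc P_T^\epsilon$.
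\item There is one proper continuous-time LTI controller whose closed loop with each $P\in\mc P$ has no pole in the real interval $[-\sigma,\infty)$.
\item There are $\epsilon,T_0>0$ such that, whenever $0<T<T_0$ and $\omega,\kappa>0$ satisfy $1+\omega/\kappa>e^{\sigma T}$, some trimodal controller whose HIGS all have these parameters $e^{-\sigma T}$-stabilizes $\mc P_T^\epsilon$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Put $\rho=e^{-\sigma T}$. Clearly 3) implies 1).

Assume 2). For small $\epsilon$, the closed-loop poles of all members of $\mc P^\epsilon$ form a compact set $\Sigma$ disjoint from $[-\sigma,\infty)$. For small $T$, sampling preserves minimality throughout $\mc P^\epsilon$. Discretize the controller by the forward Euler method. The sampled closed-loop matrix is $I+T(A_{\rm cl}+O(T))$, uniformly over $\mc P^\epsilon$. Its eigenvalues are $z=1+Ts$, where the distance from $s$ to $\Sigma$ tends uniformly to zero as $T\to0$.

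If $|z|\ge\rho$, then $\operatorname{Re}s\ge-\sigma-O(T)$, so $s$ is nonreal for small $T$. Thus $0<|\arg z|=O(T)$. The integer $J$ in Theorem~\ref{thm:suff} does not depend on $T$. For small $T$, we therefore have $0<|\arg z|<\pi/J$, and $z\notin\rho\mc R_J$. Theorem~\ref{thm:suff} gives 3).

Finally, assume 1). Consider the map $\mc E$ that replaces the matrices $(A,B)$ of a system by
\begin{equation*}
\bigl(\rho(I+T(A+\sigma I)),\ \rho TB\bigr)
\end{equation*}
and keeps its output equation. It is a bijection from continuous-time to discrete-time state-space systems, and it commutes with feedback interconnection. For small $T$, the plant $\mc E(P)$ is the zero-order hold model of $(A',B',C)$, where
\begin{align*}
A'&=T^{-1}\log(I+T(A+\sigma I))-\sigma I,\\
B'&=\rho T\Bigl(\int_0^Te^{A't}dt\Bigr)^{-1}B.
\end{align*}
This triple is within $O(T)$ of $P$, uniformly over $\mc P$. Hence $\mc E(\mc P)\subseteq\mc P_T^\epsilon$ for some $T$ as in 1). By Theorem~\ref{thm:nec}, $\mc E(\mc P)$ satisfies $\mathrm R(\rho)$. Apply $\mc E^{-1}$ to the corresponding LTI controller. A real closed-loop pole $s\ge-\sigma$ would correspond to the real pole $\rho(1+T(s+\sigma))\ge\rho$, so there is none. This proves 2).
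\end{IEEEproof}

For infinite families at a fixed sampling period, some restriction on nonreal poles is unavoidable in Theorem~\ref{thm:suff}.

\begin{example}\label{ex:resonance}
Let $c(z)=z^2+c_1z+c_0$ range over the real polynomials with $|c(\ii)|\le1/2$. Let $\mc P$ consist of the companion realizations of $c(z)/z^3$ and $1/(4c(z))$. Since $c$ has no real roots, $\mc P$ is a compact family and satisfies $\mathrm R(1)$ with the zero controller. Also, $G(\ii)$ takes every value in $\mb C\cup\{\infty\}$.

A trimodal controller has an odd output map and a state equation $\eta_{k+1}=f(\eta_k,y_k)$ with $f$ continuous and odd. By the Borsuk--Ulam theorem, the equations
\begin{equation*}
f(\eta_0,y_0)=\eta_1,\qquad f(\eta_1,y_1)=-\eta_0
\end{equation*}
have a nonzero solution, because there are more unknowns than equations. It extends to a controller trajectory that changes sign every two steps. Thus $u_k=\operatorname{Re}(\widehat u\,\ii^k)$ and $y_k=\operatorname{Re}(\widehat y\,\ii^k)$ for some $\widehat u,\widehat y\in\mb C$. A plant with $G(\ii)=\widehat y/\widehat u$, or any plant if both numbers vanish, completes this to a nonzero periodic closed-loop trajectory. Hence no trimodal controller stabilizes $\mc P$.
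\end{example}

\section{APPLICATION: STABILITY MARGINS AND FLEXIBLE STRUCTURES}\label{sec:app}

\subsection{A convex test}
For plants with one input or one output, the real-axis condition can be checked pointwise, without searching for a controller. For scalar plants, related interlacing conditions are discussed in \cite{BGMR}. We regard the numerator $b$ in \eqref{eq:ab} as a column vector.

\begin{lemma}\label{lem:convex}
Let $\mc P$ be a compact family with $\min\{m,p\}=1$. In discrete time, $\mathrm R(\rho)$ holds if and only if
\begin{equation}\label{eq:convex}
0\notin\conv\{(a(q),b(q)):P\in\mc P\}
\end{equation}
for every real $q$ with $|q|\le1/\rho$. In continuous time, let $a(s)=\det(sI-A)$ and $b=aG$. Then statement 2) of Theorem~\ref{thm:sampled} holds if and only if $0\notin\conv\{(a(s),b(s)):P\in\mc P\}$ for every real $s\ge-\sigma$.
\end{lemma}
\begin{IEEEproof}
Let $a_c,b_c$ be the polynomials \eqref{eq:ab} of an LTI controller. Every polynomial pair with $a_c(0)=1$ arises from a companion realization. We have
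\begin{equation*}
\det(I-qA_{\rm cl})=a(q)a_c(q)-b(q)^\top b_c(q),
\end{equation*}
which equals $1$ at $q=0$. Thus $\mathrm R(\rho)$ asks that this expression be positive on $\mc P\times[-1/\rho,1/\rho]$. Positivity implies \eqref{eq:convex}.

Conversely, \eqref{eq:convex} gives at each $q$ a linear functional that is positive on the compact convex hull. It remains positive for nearby $q$. A partition of unity, followed by polynomial approximation, gives polynomials $a_c,b_c$ with the required positivity. Since $(a(0),b(0))=(1,0)$, we have $a_c(0)>0$ and can normalize it to $1$.

In continuous time, apply the same argument to $A+(\sigma+1)I$ with $q=1/(s+\sigma+1)\in[0,1]$. For $q>0$, this multiplies each vector $(a(s),b(s))$ by a positive number, which does not affect whether the hull contains $0$.
\end{IEEEproof}

For a finite family of this kind, let $\rho_*$ be the largest value of $1/|q|$ at which \eqref{eq:convex} fails for real $q$, with $\rho_*=0$ if it never fails. By Theorem~\ref{thm:finite}, HIGS-based control achieves a rate $\rho\in(0,1]$ exactly when $\rho>\rho_*$.

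\begin{example}
Consider the three plants $x_{k+1}=\alpha x_k+gu_k$, $y_k=x_k$, with $g\in\{1,2,3\}$ and $\alpha>1$. The hull consists of the vectors $(1-\alpha q,gq)$ with $1\le g\le3$. Thus $\rho_*=0$, and trimodal controllers achieve every rate for every $\alpha$.

In contrast, a common LTI stabilizer makes $f=qb_c/((1-\alpha q)a_c)$ a meromorphic function in the unit disc that omits $1$, $1/2$ and $1/3$. It satisfies $f(0)=0$ and $f(1/\alpha)=\infty$. By Montel's theorem, functions that omit these three values are equicontinuous at $0$ in the spherical metric. Hence no common LTI stabilizer exists when $\alpha$ is large.
\end{example}

\begin{example}
Let $g_1,g_2,g_3\in\mb R^2$ be unit vectors with sum zero, and consider $x_{k+1}=x_k+g_i^\top u_k$, $y_k=x_k$. Any two of these plants are stabilized by a static gain. However, \eqref{eq:convex} fails at $q=1$. No HIGS-based controller stabilizes all three, whatever the number and types of its channels.
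\end{example}

\subsection{Gain margin}

\begin{corollary}
Let $G(s)\ne0$ be a strictly proper scalar rational plant, and let $0<g_1\le g_2$ and $\sigma\ge0$. For every sufficiently small $T$, one trimodal controller $e^{-\sigma T}$-stabilizes the zero-order hold models of all plants $gG$ with $g\in[g_1,g_2]$.
\end{corollary}
\begin{IEEEproof}
Take a minimal realization of $G$ and the family $(A,gB,C)$. The hull consists of the vectors $(a(s),gb(s))$, which are nonzero because $a$ and $b$ are coprime. Apply Lemma~\ref{lem:convex} and Theorem~\ref{thm:sampled}.
\end{IEEEproof}

Thus the gain margin limitation of \cite{KT} does not apply to HIGS-based control.

\subsection{Flexible structures without the NI property}

\begin{corollary}\label{cor:flex}
Let $\sigma\ge0$, and let $\mc P$ be a compact family of continuous-time plants, possibly multivariable, with no real pole in $[-\sigma,\infty)$. For every sufficiently small $T$, one trimodal controller $e^{-\sigma T}$-stabilizes all of their zero-order hold models. If no plant has a real pole, then $\sigma$ is arbitrary.
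\end{corollary}
\begin{IEEEproof}
The zero controller satisfies statement 2) of Theorem~\ref{thm:sampled}.
\end{IEEEproof}

The corollary applies to every compact family of minimal models whose modes are all underdamped or undamped. This includes such families of two-mode models of the force sensor in \cite{source}. No collocation, phase or DC gain condition is required. Unlike the NI results, however, the corollary needs a bound on the plant order, and its controller is not decentralized.

\begin{example}
Consider one resonance measured with an unknown phase,
\begin{equation*}
G_\phi(s)=\frac{\cos\phi+s\sin\phi}{s^2+1},\qquad0\le\phi\le2\pi.
\end{equation*}
The plant $G_0$ is NI. By Corollary~\ref{cor:flex}, one trimodal controller damps all $G_\phi$ at any prescribed rate under sufficiently fast sampling.

No LTI digital controller with $0<T<\pi$ stabilizes this family. At $q_0=e^{-\ii T}$, a partial fraction expansion shows that the sampled plant has $a(q_0)=0$ and that $b(q_0)$ is a constant multiple of $e^{\ii\phi}$. Hence $\det(I-q_0A_{\rm cl}(\phi))=ce^{\ii\phi}$ for a constant $c$. If every $A_{\rm cl}(\phi)$ were Schur, then $\operatorname{tr}\log(I-q_0A_{\rm cl}(\phi))$ would be a continuous $2\pi$-periodic logarithm of $ce^{\ii\phi}$, which is impossible.
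\end{example}

\section{CONCLUSION}\label{sec:con}

This paper characterizes robust stabilization by discrete-time multi-HIGS combined with LTI filters, for minimal, strictly proper plants. For finite families, and for neighborhoods of compact continuous-time families under fast sampling, the only obstruction is a real unstable pole that no LTI controller can avoid. The same test determines the achievable decay rates. The obstruction arises because both types of HIGS can act linearly on real exponential signals. Away from those signals, the zeroing mode lets trimodal HIGS approximate arbitrary continuous homogeneous laws with finite memory. The proofs do not bound the number of channels or the size of the transients. Obtaining such bounds, and deciding whether bimodal HIGS alone attain the same criterion, are left open.

\end{document}
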